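# EXACT GROWTH CONDITIONS FOR UNIVERSAL CONSISTENCY OF THE COSINE SIEVE

Claude

*Autonomous unpublished manuscript*

Geman and Hwang estimated a regression function on $[0,1]$ by maximizing the Gaussian likelihood over cosine polynomials of degree $m$ whose coefficients have absolute sum at most $K\ln m$. They proved $L_2$ consistency, for every distribution of the design, when $m\to\infty$ and $m=O(n^{1-\epsilon})$. We find how fast this sieve can really grow. As $m\to\infty$, it is consistent for every design if and only if $(\ln m)^3\ln n=o(n)$. With a general coefficient bound $b\to\infty$, the exact condition is $b^2\ln m\,\ln\min(m,b)=o(n)$. When the condition fails, no rule for choosing among maximizers can help: for each continuous regression function and a generic design, in the sense of Baire category, even the maximizer nearest to the truth is inconsistent. In the $L_1$ metric the exact condition for the original sieve is $(\ln m)^3=o(n)$.

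**1. Introduction.** A sieve must be opened slowly, and a consistency theorem for a sieve supplies a speed that is safe. It seldom says where safety ends, or what happens there. Consider the first example worked out by Geman and Hwang (1982) in their study of Grenander's (1981) method. One observes $y=\alpha_0(x)+\varepsilon$, with $\varepsilon$ normal and $x$ drawn from a distribution $F$ on $[0,1]$, and maximizes the likelihood over

$$\Big\{\sum_{k=0}^m a_k\cos k\pi x:\ \sum_{k=0}^m|a_k|\le K\ln m\Big\}.\tag{1.1}$$

Their Theorem 3 gives consistency in $L_2(F)$ when $m\to\infty$, $m=O(n^{1-\epsilon})$ and $\alpha_0$ has an exponential moment. It assumes nothing about $F$. What is the fastest growth for which such a theorem is true?

The obvious danger is that the estimator will follow the noise. Write $b$ for the bound on the coefficients. The largest sample correlation between the noise and one of the cosines is at most of order $(\ln m/n)^{1/2}$, so the fit at the sample points is consistent if $b^2\ln m=o(n)$. For (1.1) this suggests the answer $\ln m=o(n^{1/3})$.

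That answer is correct in $L_1$ and wrong in $L_2$. A second kind of failure comes earlier, when $\ln m$ reaches the order $(n/\ln n)^{1/3}$. Suppose that two design points are much closer together than $1/m$. Their responses differ, so the likelihood rewards a steep slope there. A polynomial of degree $m$ can be steep only if it is large somewhere nearby, and it can afford to be large only where there are no observations. The likelihood therefore seeks out the gaps in the sample and puts peaks in them. On a suitable design, peaks of height proportional to $b$ can be placed in about $\ln m$ gaps for the price of one, and each gap can have probability of order $\ln\min(m,b)/n$. The resulting squared error is of order

$$\Gamma_n=\frac{b^2\,\ln m\,\ln\min(m,b)}{n}.\tag{1.2}$$

We will show that $\Gamma_n\to0$ is necessary and sufficient for consistency under all designs, however $m$ and $b$ tend to infinity. Section 2 fixes notation and Section 3 states the theorems. Sufficiency is proved in Section 4, and necessity, which is the main contribution, in Sections 5 and 6. Section 7 treats the $L_1$ metric.

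Least squares under a bound on the absolute sum of the coefficients has been studied at length since 1982. For bounded predictors, the arguments of Juditsky and Nemirovski (2000) and Greenshtein and Ritov (2004) require $b^4\ln m=o(n)$. Bartlett, Mendelson and Neeman (2012) replaced $b^4$ by $b^2$, at the cost of logarithmic factors. The same factors arise in the restricted isometry problem; see Rudelson and Vershynin (2008) and Haviv and Regev (2017). For arbitrary $F$, Theorem 1.1 of Brugiapaglia, Dirksen, Jung and Rauhut (2021) leads to the sufficient condition $b^2\ln m\,(\ln b)^2=o(n)$. Burstein, Iosevich and Krause (2026) recently removed one more logarithm from the restricted isometry bound by a descent in relative entropy. Our Section 4 rests on the same idea, adapted to an arbitrary design and to the case $b>m$.

In the other direction, Błasiok, Lopatto, Luh, Marcinek and Rao (2019) showed that an extra logarithm is needed for Walsh functions, by finding a sparse combination that vanishes on a random sample; see also Bandeira, Lewis and Mixon (2018). Their proof uses the many subgroups of $\mathbb Z_2^d$, which the circle lacks. Moreover, a function that vanishes on the sample can only show that *some* minimizer is bad. Lower bounds for particular procedures have been obtained by Vaškevičius and Zhivotovskiy (2023), for least squares on a Euclidean ball, and by Høgsgaard, Larsen and Ritzert (2023), for boosting. In those papers the predictors are built for the purpose and change with $n$. Here the predictors are the cosines, the design is fixed, the regression function may be zero, and *every* maximizer is shown to fail.

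**2. Definitions and notation.** The observations are $y_i=\alpha_0(x_i)+\varepsilon_i$, $i=1,\dots,n$. The $x_i$ are iid from a distribution $F$ on $[0,1]$, called the design. The $\varepsilon_i$ are iid $N(0,\sigma^2)$, with $\sigma>0$, and are independent of the $x_i$. We always assume that $\alpha_0\in L_2(F)$.

(a) For a real cosine polynomial $f=\sum a_k\cos k\pi x$, put $|f|_1=\sum|a_k|$. The set of those with degree at most $m$ and $|f|_1\le b$ is $S(m,b)$.

(b) The sequences $m=m_n$ and $b=b_n$ are nonrandom, and *both tend to infinity*. They need not be monotone. The number $\Gamma_n$ is given by (1.2).

(c) The maximum likelihood set $M_n$ consists of the minimizers in $S(m_n,b_n)$ of $\mathrm{RSS}(f)=\sum_i\{y_i-f(x_i)\}^2$. It is nonempty and compact.

(d) We write $\|g\|_F^2=\int g^2\,dF$ and $\|g\|_n^2=n^{-1}\sum_ig(x_i)^2$.

(e) Under weak convergence the designs form a compact metric space. A property holds for *generic* $F$ if it holds on a countable intersection of dense open sets. Such an intersection is dense, by Baire's theorem. A generic design has no atoms and has support $[0,1]$. Indeed, each of the conditions "all atoms are smaller than $1/l$" and "a given open interval has positive mass" defines a dense open set.

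(f) We write $\iota=\sqrt{-1}$ and $e(t)=\exp(2\pi\iota t)$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Sections 4 and 5.

**3. Main results.** The first theorem bounds the error of the worst maximizer from above, and the second bounds the error of the best maximizer from below.

THEOREM 1. *There is an absolute constant $C$ such that, for every $F$ and every $\alpha_0\in L_2(F)$,*

$$\max_{f\in M_n}\|f-\alpha_0\|_F^2\le C\,\Gamma_n+\xi_n,$$

*where $\xi_n\to0$ in probability. If $b_n\le m_n$ for all large $n$, then $\xi_n\to0$ a.s.*

THEOREM 2. *Let $\alpha_0$ be continuous and let $\mathcal N$ be an infinite set of sample sizes. There is a constant $c>0$, depending only on $\sigma$ and $\sup|\alpha_0|$, such that for generic $F$,*

$$\limsup_{n\in\mathcal N}\ P\Big\{\min_{f\in M_n}\|f-\alpha_0\|_F^2>c\min(\Gamma_n,b_n)\Big\}=1.$$

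COROLLARY. *The following are equivalent.*

(i) $\Gamma_n\to0$.

(ii) *For every $F$ and every $\alpha_0\in L_2(F)$, $\max_{f\in M_n}\|f-\alpha_0\|_F\to0$ in probability.*

(iii) *For $\alpha_0=0$ and every nonatomic $F$ with support $[0,1]$, $\min_{f\in M_n}\|f\|_F\to0$ in probability.*

*For the sieve* (1.1) *these conditions hold if and only if*

$$\ln m_n=o\{(n/\ln n)^{1/3}\},$$

*and the convergence is then almost sure.*

PROOF. Theorem 1 shows that (i) implies (ii), and (ii) plainly implies (iii). If (i) fails, apply Theorem 2 along a subsequence on which $\Gamma_n$ is bounded away from zero.

For (1.1) we have $\Gamma_n\sim K^2(\ln m)^3\ln\ln m/n$. Compare this with $(\ln m)^3\ln n/n$. Both tend to zero where $\ln m\le n^{1/4}$, both tend to infinity where $\ln m\ge n$, and they have the same order in between. □

The weaker metric allows faster growth.

THEOREM 3. *Assume that $b_n\le m_n^{1/3}$ for all large $n$. If $b_n^2\ln m_n=o(n)$, then for every $F$ and every $\alpha_0\in L_2(F)$,*

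$$\max_{f\in M_n}\int|f-\alpha_0|\,dF\to0\quad\text{a.s.}$$

*Otherwise, for $\alpha_0=0$ and generic $F$,*

$$\limsup_{n\to\infty}\ E\min_{f\in M_n}\int\min(|f|,1)\,dF>0.$$

REMARK 1. For the sieve (1.1) there is thus an intermediate range,

$$(n/\ln n)^{1/3}\ll\ln m_n\ll n^{1/3}.$$

In it the estimator converges in $L_1(F)$ for every design. But for continuous $\alpha_0$ and generic $F$, its squared $L_2(F)$ error has the exact order $\Gamma_n\to\infty$ along a subsequence.

REMARK 2. Geman and Hwang also allow any member of the sieve whose likelihood is at least a fixed fraction of the maximum. This adds a constant to the permitted value of RSS. Theorems 1 and 2 hold for this larger set, with the same proofs.

REMARK 3. The dense open sets in the proof of Theorem 2 contain designs with smooth positive densities. So the condition $\Gamma_n\to0$ is also necessary for consistency that is uniform over such designs. A generic design, however, is singular. We do not know whether a single absolutely continuous design can fail in the range of Remark 1.

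**4. The upper bound.** We must pass from the sample norm to the population norm. To do so we describe each polynomial by a sequence of exponential reweightings (compare Kivinen and Warmuth, 1997). As in Burstein, Iosevich and Krause (2026), relative entropy limits the number of steps.

PROPOSITION 1. *Let $m,b\ge2$ and $\theta\ge1$. For any $F$, with probability at least $1-2e^{-\theta}$, every $g\in S(m,1)$ satisfies*

$$\|g\|_F^2\le C\Big\{\|g\|_n^2+\frac{\ln m\,\ln\min(m,b)+\theta}{n}+b^{-4}\Big\}.\tag{4.1}$$

PROOF. Take a second, independent sample $x_1',\dots,x_n'$, with sample norm $\|\cdot\|_n'$. If $b\le m$, let $X$ be the set of points in the two samples and put $A=b^4$. If $b>m$, let $X=\{l/(4m):0\le l\le4m\}$ and put $A=m$. In either case, a cosine polynomial of degree at most $m$ that is bounded by $\eta$ on $X$ is bounded by $2\eta$ on both samples. In the second case this follows from Bernstein's inequality $\sup|p'|\le\pi m\sup|p|$.

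List the functions $\pm\cos k\pi x$, $0\le k\le m$, as $\psi_1,\dots,\psi_{2m+2}$. A *code of depth* $j\ge1$ is a sequence $w=(w_1,\dots,w_j)$ of finite multisets drawn from $X\times\{-1,1\}$. Its function is $g_w=\sum_lp_l\psi_l$, where $p$ is the probability vector with

$$p_l\ \propto\ \exp\Big\{\sum_{i\le j}2^{-i}\sum_{(x,s)\in w_i}s\,\psi_l(x)\Big\}.$$

Its length is

$$\ell(w)=\sum_{i\le j}\big(|w_i|\ln A+4|X|/A+1\big).$$

The sum of $A^{-|w_1|}$ over all multisets $w_1$ equals $(1-1/A)^{-2|X|}\le e^{4|X|/A}$. Hence $\sum_we^{-\ell(w)}\le\sum_{j\ge1}e^{-j}<1$.

Any $g\in S(m,1)$ equals $\sum\lambda_l\psi_l$ for a probability vector $\lambda$. We build codes for $g$ in stages. At stage $j$, put $\eta=2^{-j}$ and start with $w_j$ empty. As long as some $(x,s)$ satisfies $s\{g(x)-g_w(x)\}>\eta$, add it to $w_j$. By Hoeffding's lemma, each addition changes $\sum\lambda_l\ln(\lambda_l/p_l)$ by

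$$-\eta sg(x)+\ln\sum_lp_le^{\eta s\psi_l(x)}\le-\eta s\{g(x)-g_w(x)\}+\eta^2/2\le-\eta^2/2.$$

This relative entropy is nonnegative, and initially at most $\ln(2m+2)$. So every stage ends, and $\sum_j4^{-j}|w_j|\le2\ln(2m+2)$. Let $g_j$ and $\ell_j$ be the function and length of the code at the end of stage $j$. Then $|g-g_j|\le2\cdot2^{-j}$ on both samples, and

$$\sum_{j\ge1}4^{-j}\ell_j\le C\{\ln m\,\ln\min(m,b)+nb^{-4}\}.\tag{4.2}$$

For a code $w$ of depth $j$, let $N_w$ and $N_w'$ count the observations in the two samples at which $|g_w|>4\cdot2^{-j}$. Condition on the unordered pairs $\{x_i,x_i'\}$. This fixes $X$, and hence the family of all codes. Since $(e^{1/3}+e^{-2/3})/2<1$, the conditional mean of $\exp\{(N_w'-2N_w)/3\}$ is at most one. Therefore, with probability at least $1-e^{-\theta}$,

$$N_w'\le2N_w+3\{\ell(w)+\theta\}\qquad\text{for all }w.$$

On this event, for every $g$ and $j$,

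$$\#\{i:|g(x_i')|>6\cdot2^{-j}\}\le2\,\#\{i:|g(x_i)|>2\cdot2^{-j}\}+3(\ell_j+\theta).$$

Multiply by $4^{-j}/n$ and sum over $j$, using $|g|\le1$. The result is

$$\frac{(\|g\|_n')^2}{144}\le\|g\|_n^2+\frac3n\sum_j4^{-j}\ell_j+\frac\theta n.\tag{4.3}$$

Now suppose that (4.1), with $C$ sufficiently large, fails for some $g$. Then $\|g\|_F^2\ge8/n$. By Chebyshev's inequality, $(\|g\|_n')^2\ge\|g\|_F^2/2$ with probability at least $1/2$, given the first sample. In view of (4.2), this violates (4.3). Hence (4.1) fails with probability at most $2e^{-\theta}$. □

PROOF OF THEOREM 1. Fix a cosine polynomial $\alpha_*$. It lies in $S(m,b)$ for large $n$. Put $\tau_n=b^2(\ln m+\theta)/n$. For $f\in M_n$, the inequality $\mathrm{RSS}(f)\le\mathrm{RSS}(\alpha_*)$ and the normal tail bound give

$$\begin{aligned}\|f-\alpha_0\|_n^2&\le\|\alpha_*-\alpha_0\|_n^2+4b\max_{k\le m}\Big|\frac1n\sum_i\varepsilon_i\cos k\pi x_i\Big|\\&\le\|\alpha_*-\alpha_0\|_n^2+C\sigma\tau_n^{1/2},\end{aligned}\tag{4.4}$$

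with probability at least $1-e^{-\theta}$. Apply Proposition 1 to $(f-\alpha_*)/(2b)$. With probability at least $1-3e^{-\theta}$, all $f\in M_n$ satisfy

$$\|f-\alpha_0\|_F^2\le C\big\{\|\alpha_*-\alpha_0\|_F^2+\|\alpha_*-\alpha_0\|_n^2+\Gamma_n+\tau_n+\sigma\tau_n^{1/2}+b^{-2}\big\}.$$

Take $\theta=\ln m$ for the first assertion. For the second, take $\theta=2\ln n$, so that the Borel–Cantelli lemma applies. When $b\le m$ we have $b^2\ln n\le n^{1/2}\ln n+4b^2\ln m$, as is seen by comparing $b$ with $n^{1/4}$. Thus in both cases

$$\tau_n\le\frac{9b^2\ln m}{n}+o(1)=\frac{9\,\Gamma_n}{\ln\min(m,b)}+o(1),\tag{4.5}$$

and so $\tau_n+\sigma\tau_n^{1/2}\le\Gamma_n+o(1)$. Finally, $\|\alpha_*-\alpha_0\|_n\to\|\alpha_*-\alpha_0\|_F$ a.s. The limit can be made arbitrarily small, since cosine polynomials are dense in $C[0,1]$ and hence in $L_2(F)$. □

**5. Interpolation on a lacunary array.** We next find a set of points on which many peaks can be bought for the price of one. It is the sum of a geometric and an arithmetic progression. The tools are classical: Riesz products, and the product structure of sum sets exploited by Varopoulos (1967).

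Let $q$ be a power of 2, let $r\ge1$, and put $N=q3^r$. Define

$$t_{ij}=2\Big(\frac jq+3^{-i}\Big),\qquad1\le i\le r,\quad0\le j<q.$$

The numbers $\pm t_{ij}$ are multiples of $2/N$ and are distinct modulo 2. For an array $(u_{ij})$, write $\hat u_i(k)=q^{-1}\sum_ju_{ij}e(-kj/q)$.

PROPOSITION 2. *For every array $(u_{ij})$ there is a polynomial $P(x)=\sum_{k=0}^{N-1}p_ke(kx/2)$ with*

$$P(t_{ij})=u_{ij},\qquad P(-t_{ij})=0,\qquad\sum_k|p_k|\le2\sum_{k=0}^{q-1}\max_i|\hat u_i(k)|.$$

*In particular, $\sum|p_k|\le2$ if $|u_{ij}|\le1$ and each row has at most one nonzero entry.*

PROOF. For $s\in\mathbb C^r$ with all $|s_i|\le1$, define on the group $H=3^{-r}\mathbb Z/\mathbb Z$

$$R_s(t)=3^{-r}\sum_{k=0}^{3^r-1}e(kt)\prod_{i=1}^r\big[1+\operatorname{Re}\{s_ie(-k3^{-i})\}\big].$$

The sums $\sum\nu_i3^{-i}$ with $\nu_i\in\{-1,0,1\}$ are distinct in $H$. Expanding the product therefore gives

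$$R_s(0)=1,\qquad R_s(3^{-i})=s_i/2,\qquad R_s(-3^{-i})=\bar s_i/2.$$

The coefficients of $R_s$ are nonnegative, and they sum to $R_s(0)=1$. So $R_s-\iota R_{\iota s}$ has absolute coefficient sum at most 2, equals $s_i$ at $3^{-i}$, and vanishes at $-3^{-i}$.

By rescaling, we obtain for each $k$ a function $R^{(k)}$ with values $\hat u_i(k)$ at $3^{-i}$ and $0$ at $-3^{-i}$, and with absolute coefficient sum at most $2\max_i|\hat u_i(k)|$. The group $N^{-1}\mathbb Z/\mathbb Z$ is the direct sum of $q^{-1}\mathbb Z/\mathbb Z$ and $H$. Hence

$$\frac jq+t\ \longmapsto\ \sum_{k=0}^{q-1}e(kj/q)R^{(k)}(t)$$

is a combination of its characters $e(k\,\cdot)$, $0\le k<N$, with the required bound on the coefficients. Let $P(x)$ be this combination evaluated at $x/2$. In the special case, $|\hat u_i(k)|\le1/q$. □

Now surround each $t_{ij}$ by a cluster of points. Put $J=\lfloor m/N\rfloor-1$ and $\mu=NJ$, and suppose that $J\ge q^8$. Then

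$$\mu+N\le m\le\mu(1+2/J).$$

Let $V$ be the set of $v\in\mathbb Z+\frac12$ with $|v|<q^2$. For real $v$ write

$$z_{ij}(v)=t_{ij}+v/\mu,$$

and let $Z$ be the set of all $z_{ij}(v)$ with $v\in V\cup\{0\}$. Since $q^2/\mu<1/N$, the clusters and their reflections do not overlap modulo 2.

Part (a) below is a truncated form of M. Riesz's interpolation formula for the derivative; see Boas (1954, Chapter 11).

PROPOSITION 3. *If $q$ is sufficiently large and $J\ge q^8$, then the following hold.*

(a) *Put $\gamma_v=\sin(\pi v)/(\pi v^2)$. For any cosine polynomial $f$ of degree at most $m$ and any $0<h\le q^{-2}$,*

$$\Big|f(z_{ij}(h))-f(t_{ij})-h\sum_{v\in V}\gamma_vf(z_{ij}(v))\Big|\le Cq^{-2}h|f|_1.$$

(b) *Any real values on $Z$ bounded by 1 are attained by a member of $S(m,48q^3)$.*

(c) *Choose a column $j(i)$ and a number $s_i\in[-1,1]$ for each row. Some member of $S(m,9)$ equals $s_i$ at $z_{i,j(i)}(\frac12)$ for every $i$, and vanishes on the rest of $Z$.*

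PROOF. The Fourier series of the triangular wave gives

$$\sum_{v\in\mathbb Z+1/2}\gamma_v\,e(\lambda v/2)=\iota\pi\min(\lambda,2-\lambda),\qquad0\le\lambda\le2.$$

For $0\le\lambda\le1+2/J$ this differs from $\iota\pi\lambda$ by at most $4\pi/J$. The terms with $v\notin V$ contribute at most $Cq^{-2}$. Also, $h^{-1}\{e(\lambda h/2)-1\}$ differs from $\iota\pi\lambda$ by at most $Ch$. Take $\lambda=k/\mu$, multiply by $e(kt_{ij}/2)$ and take real parts. This proves (a) for $\cos k\pi x$, and hence for $f$.

For (b) and (c), let $D(x)=(2J)^{-1}\sum_{k=-J}^{J-1}e\{kx/(2J)\}$. This function equals 1 at multiples of $2J$ and 0 at the other integers. Put

$$\Psi_0(x)=\cos\pi x,\qquad\Psi_v(x)=D(x-v)-D(-v)\cos\pi x\quad(v\in V).$$

Each $\Psi_v$ has period $2J$ and absolute coefficient sum at most 2. On $V\cup\{0\}$ it is the indicator of $v$.

Call a set of values on $Z$ a *pattern* if it is as in (c), but with $\frac12$ replaced by any one $v\in V\cup\{0\}$. Given a pattern, take $P$ from Proposition 2 with $u_{ij}=s_i1\{j=j(i)\}$, and set

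$$g(x)=P(x)\Psi_v(\mu x),\qquad f(x)=\operatorname{Re}\{g(x)+g(-x)\}.$$

Then $f\in S(m,8)$. We have $\mu t_{ij}\in2J\mathbb Z$ and $|P'|\le2\pi N$. Within a cluster or its reflection, $P$ therefore differs from its central value by at most $2\pi q^2/J$. It follows that $f$ matches the pattern on $Z$ with error at most $Cq^{-6}$.

Values on $Z$ bounded by 1 are a sum of $q(2q^2+1)\le3q^3$ patterns. So they are matched by a member of $S(m,24q^3)$ with error at most $Cq^{-3}\le\frac12$. Repeating the procedure on the successive errors and summing proves (b). Finally, by (b), the error in a single pattern can be removed by adding a polynomial whose absolute coefficient sum is at most $Cq^{-3}\le1$. This proves (c). □

**6. Inconsistency of every maximizer.** We first let the design depend on $n$. Each row of the array will contain about one point that the sample misses, a use of coupon collecting familiar from lower bounds in classification (Auer and Ortner, 2007). The clusters will force the estimator to be large at these points. Constants in this section depend only on $\sigma$ and $\sup|\alpha_0|$.

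PROPOSITION 4. *Let $\alpha_0$ be continuous. There is $c>0$ such that every design $G$ is the weak limit of finitely supported designs $F_n$ with the following property. If the sample of size $n$ has design $F_n$, then*

$$P\Big\{\min_{f\in M_n}\|f-\alpha_0\|_{F_n}^2>c\min(\Gamma_n,b_n)\Big\}\to1.$$

PROOF. *The design.* Let $q$ be the largest power of 2 not exceeding $\min(m,b,n)^{1/20}$, and put

$$r=\big\lfloor\min\{\tfrac15\ln m,\ n/q^5\}\big\rfloor,\qquad h=1/b.$$

Then $q\to\infty$, $r\to\infty$, $h\le q^{-20}$ and $N\le m^{0.3}$. So Proposition 3 applies for large $n$.

Identify a real number $x$ with the point of $[0,1]$ that is congruent to $\pm x$ modulo 2. This preserves the values of cosine polynomials, and it keeps all the points below distinct. In each cluster of each row $i<r$, assign

- mass $(\ln q)/n$ to $z_{ij}(\frac12)$;
- mass $q/n$ to each of its other points in $Z$, including the *center* $t_{ij}$;
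- mass $1/n$ to one further point, the *twin* $z_{ij}(h)$.

These masses total at most $3rq^4/n\le3/q$. Every point of $[0,1]$ is within $1/q$ of a center $t_{rj}$ of the last row. Put the remaining mass on these centers, in the proportions obtained by moving $G$ to the nearest one. This defines $F_n$, and $F_n\to G$.

The total variation distance between the binomial $(n,p)$ and Poisson $(np)$ laws is at most $p$ (Barbour and Hall, 1984). For events concerning only the rows $i<r$, we may therefore treat the numbers of observations at the various points as independent Poisson variables, with means $\ln q$, $q$ and 1. This changes probabilities by at most $3/q$.

*The sum of squares.* Let $n_z$ be the number of observations at $z$, and let $\bar y_z$ be their mean response, taken as zero if $z$ is empty. Then

$$\mathrm{RSS}(f)=\sum_zn_z\{\bar y_z-f(z)\}^2+\text{a term not depending on }f.$$

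Consider a cluster in a row $i<r$. Let $n_0$ and $n_1$ be the counts at its center and twin, and put

$$\nu=\frac{n_0n_1}{n_0+n_1},\qquad d=\bar y_{\rm twin}-\bar y_{\rm center},\qquad W=\nu|d|,\qquad\Delta f=f(\text{twin})-f(\text{center}).$$

If either count is zero, take $\nu=d=0$. The contribution of these two points to the sum is at least

$$\nu(d-\Delta f)^2\ge\nu d^2-2W|\Delta f|.\tag{6.1}$$

If $f(\text{center})$ is the pooled mean response at the two points (zero if both are empty), the contribution is exactly

$$\nu d^2-2\nu d\,\Delta f+n_1(\Delta f)^2.\tag{6.2}$$

Minimizing RSS is the same as minimizing

$$\Lambda(f)=\sum_zn_z\{\bar y_z-f(z)\}^2-\sum_{\rm clusters}\nu d^2.$$

Given the counts, each $\bar y_z$ has fourth moment at most $C$. Since $\nu\le n_1$, we also have $EW^4\le C$.

*A lower bound for $\Lambda$.* Let $U$ be the set of empty points $z_{ij}(v)$ with $i<r$ and $v\in V$. Write $W_z$ for the value of $W$ in the cluster of $z$. For $f\in S(m,b)$, Proposition 3(a) gives

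$$|\Delta f|\le b^{-1}\sum_{v\in V}|\gamma_v|\,|f(z_{ij}(v))|+Cq^{-2}.$$

At an occupied point $z=z_{ij}(v)$, completing the square yields

$$n_z\{\bar y_z-f(z)\}^2-\frac{2W|\gamma_v|}{b}|f(z)|\ge-\frac{W^2\gamma_v^2}{b^2}-\frac{2W|\gamma_v|\,|\bar y_z|}{b}.$$

Combine these inequalities with (6.1), and use $\sum|\gamma_v|\le\pi$ and $2|\gamma_v|<3$. We obtain

$$\Lambda(f)\ge-\frac3b\sum_{z\in U}W_z|f(z)|-B\qquad\text{for all }f\in S(m,b),\tag{6.3}$$

where $B\ge0$ does not depend on $f$, and $EB\le Crq(q^{-2}+b^{-1})=o(r)$.

The number of points of $U$ in one row is a sum of independent indicators, with mean at most $1+2q^3e^{-q}\le2$. These indicators are independent of the $W$'s. Hence $\sum_{z\in U}(1+W_z^2)$ is a sum of $r-1$ independent terms with bounded second moments. By Chebyshev's inequality, with probability tending to one,

$$\sum_{z\in U}(1+W_z^2)\le Cr.\tag{6.4}$$

*A competitor.* Call a row $i<r$ *good* if some $z_{ij}(\frac12)$ is empty, and the first such cluster, $j(i)$, has $n_1=1$ and $W\ge1$. The first requirement has probability $1-(1-1/q)^q\ge1-e^{-1}$. When $n_1=1$ and $n_0\ge1$, we have $\nu\ge\frac12$, and $d$ is conditionally normal with variance at least $\sigma^2$. So the rows are good independently, each with probability at least $c$.

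Call a row $i<r$ *wild* if one of its responses exceeds $q$ in absolute value. The expected number of observations in such a row is at most $3q^4$, so it is wild with probability at most $e^{-cq^2}$. Therefore, with probability tending to one, at least $cr$ rows are good and not wild. We *select* the clusters $(i,j(i))$ of these rows. Also, with probability tending to one, $|\bar y_z|\le q$ at all $q$ centers of row $r$.

By Proposition 3(b), there is $f_1\in S(m,48q^4)$ with the following values on $Z$. On wild rows it is zero. At the centers of the other rows $i<r$ it equals the pooled means. At all remaining points it equals $\bar y_z$.

By Proposition 3(c), there is $f_2\in S(m,9)$ that equals the sign of $d$ at the empty point $z_{i,j(i)}(\frac12)$ of each selected cluster, and vanishes elsewhere on $Z$. Put

$$f^*=f_1+\frac b{10}f_2.$$

Since $b\ge q^{20}$, this belongs to $S(m,b)$ for large $n$. Because $\gamma_{1/2}=4/\pi$, Proposition 3(a) gives

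$$\Delta f^*=\frac{2}{5\pi}\operatorname{sign}(d)\,1\{\text{the cluster is selected}\}+O(q^{-2}).$$

We now add up $\Lambda(f^*)$. Row $r$ contributes nothing. By (6.2), each selected cluster contributes at most $-\frac15$. Any other cluster outside the wild rows contributes at most $Cq^{-2}(W+n_1)$, and the sum of these bounds has mean $O(r/q)$. On a wild row $|f^*|\le1$ at all design points, so the row contributes at most the sum of $(|y|+1)^2$ over its observations. By the Cauchy–Schwarz inequality, the total of these sums over the wild rows has mean at most $Crq^4e^{-cq^2}=o(r)$. Thus, with probability tending to one,

$$\Lambda(f^*)\le-cr.\tag{6.5}$$

*Conclusion.* Every $f\in M_n$ has $\Lambda(f)\le\Lambda(f^*)$. By (6.3), (6.4) and (6.5), with probability tending to one, all such $f$ satisfy

$$cbr\le\sum_{z\in U}W_z|f(z)|\le(Cr)^{1/2}\Big\{\sum_{z\in U}f(z)^2\Big\}^{1/2}.$$

So $\sum_Uf(z)^2\ge cb^2r$. Since $U$ has at most $Cr$ points, $\alpha_0$ is bounded and $b\to\infty$, the same is true of $f-\alpha_0$. Each point of $U$ has mass at least $(\ln q)/n$. Hence

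$$\|f-\alpha_0\|_{F_n}^2\ge\frac{cb^2r\ln q}{n}\ge c\min\Big\{\frac{b^2\ln m\,\ln q}{n},\ \frac{b^2}{q^5}\Big\}.$$

The second term in the minimum is at least $b$. The first is at least $c\Gamma_n$ if $\min(m,b)\le n$. Otherwise $b>n$, and the first term is also at least $b$. □

A category argument now produces a design that does not depend on $n$.

PROOF OF THEOREM 2. Fix $n$. The set $S(m,b)$ is compact, and RSS is jointly continuous in $f$ and in the $x_i$ and $\varepsilon_i$. So $M_n$, as a set-valued function of the $x_i$ and $\varepsilon_i$, has a closed graph. Also $\|f-\alpha_0\|_F^2$ is jointly continuous in $(f,F)$. It follows that

$$\min_{f\in M_n}\|f-\alpha_0\|_F^2$$

is lower semicontinuous in $(F,x_1,\dots,x_n,\varepsilon_1,\dots,\varepsilon_n)$.

Let $p_n(F)$ be the probability, under the design $F$, that this minimum exceeds $c\min(\Gamma_n,b_n)$, with $c$ as in Proposition 4. It is the measure of an open set under $\delta_F\times F^n\times N(0,\sigma^2)^n$, a law that depends continuously on $F$. Therefore $p_n$ is lower semicontinuous, and the sets

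$$\mathcal O_l=\bigcup_{n\in\mathcal N,\ n\ge l}\{F:p_n(F)>1-1/l\},\qquad l=1,2,\dots,$$

are open. They are dense by Proposition 4. Every $F\in\bigcap_l\mathcal O_l$ has the stated property. □

**7. A weaker metric.** The peaks of Section 6 are too narrow to matter in $L_1$ at the threshold of the Corollary. In that metric the limit is set by ordinary overfitting, and the array of Section 5 shows that the cosines can overfit as soon as the elementary bound allows.

PROOF OF THEOREM 3. Suppose first that $b^2\ln m=o(n)$. Fix a cosine polynomial $\alpha_*$. By (4.4) and (4.5), with $\theta=2\ln n$,

$$\limsup_n\max_{f\in M_n}\|f-\alpha_*\|_n\le2\|\alpha_*-\alpha_0\|_F\quad\text{a.s.}$$

The symmetrization, contraction and bounded difference inequalities (Boucheron, Lugosi and Massart, 2013) give, with probability at least $1-n^{-2}$,

$$\sup_{g\in S(m,2b)}\Big\{\int|g|\,dF-\frac1n\sum_i|g(x_i)|\Big\}\le Cb\Big(\frac{\ln m+\ln n}{n}\Big)^{1/2}.$$

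The right side tends to zero by (4.5). Apply this to $g=f-\alpha_*$, and let $\alpha_*$ approach $\alpha_0$ in $L_2(F)$. This proves the first assertion.

Now let $\alpha_0=0$, and restrict $n$ to a subsequence on which $b^2\ln m\ge\delta n$, for some $\delta>0$. Constants may depend on $\delta$ and $\sigma$. Let $q$ be the largest power of 2 not exceeding $\min(b^2,n)$, and put

$$r=\big\lfloor\min\{\tfrac1{10}\ln m,\ n/q\}\big\rfloor,\qquad T=\lfloor m^{1/10}\rfloor.$$

For large $n$ we have $cn\le rq\le n$ and $Tq3^r\le m$.

Let $G$ be any design. Each interval $[l/T,(l+1)/T]$ contains a solution of $Tz\equiv\pm t_{ij}$ modulo 2. So we can choose one solution $z_{ij}\in[0,1]$ for each $(i,j)$ in such a way that the uniform distribution $F_n$ on these $rq$ distinct points converges to $G$. Under $F_n$, let $n_{ij}$ be the number of observations at $z_{ij}$ and $Y_{ij}$ the sum of their responses. Then

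$$\mathrm{RSS}(0)-\mathrm{RSS}(f)=\sum_{i,j}\{2Y_{ij}f(z_{ij})-n_{ij}f(z_{ij})^2\}.\tag{7.1}$$

Let $u_i$ be the Euclidean projection of the row $Y_i=(Y_{ij})_j$ onto the symmetric convex set

$$\{u\in\mathbb R^q:\ |\hat u(k)|\le q^{-1/2}\text{ for all }k\}.$$

This projection truncates the modulus of each Fourier coefficient. Put $\zeta_{ik}=q^{1/2}|\hat Y_i(k)|$. Then $E\zeta_{ik}^2=\sigma^2n/(rq)\ge\sigma^2$ and $E\zeta_{ik}^4\le C$. Parseval's identity and the Paley–Zygmund inequality give

$$E\sum_{i,j}Y_{ij}u_{ij}=\sum_{i,k}E\min(\zeta_{ik}^2,\zeta_{ik})\ge cn.$$

Given the counts, $u_{ij}$ has mean zero, since the projection is odd. The projection is also a contraction, so the rows and columns of its Jacobian have norm at most one. By the Gaussian Poincaré inequality and $2n_{ij}n_{il}\le n_{ij}^2+n_{il}^2$,

$$E\sum_{i,j}n_{ij}u_{ij}^2\le\sigma^2E\sum_{i,j,l}n_{ij}n_{il}\Big(\frac{\partial u_{ij}}{\partial Y_{il}}\Big)^2\le\sigma^2E\sum_{i,j}n_{ij}^2\le Cn.$$

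Take $P$ from Proposition 2 for the array $(u_{ij})$. For $0<a\le\frac14$, the polynomial $f(x)=a\operatorname{Re}\{P(Tx)+P(-Tx)\}$ has degree at most $m$ and satisfies $|f|_1\le4aq^{1/2}\le b$. Its value at $z_{ij}$ is $au_{ij}$. With $a$ a sufficiently small constant, (7.1) yields

$$E\Big\{\mathrm{RSS}(0)-\min_{S(m,b)}\mathrm{RSS}\Big\}\ge cn.$$

On the other hand, for any $f$, the $(i,j)$ term of (7.1) is at most

$$(2|Y_{ij}|+Y_{ij}^2)\min\{|f(z_{ij})|,1\}.$$

Since $EY_{ij}^4\le C$, the Cauchy–Schwarz inequality gives

$$E\min_{f\in M_n}\int\min(|f|,1)\,dF_n>c,$$

where $c$ does not depend on $G$. For fixed $n$ the left side is a lower semicontinuous function of the design, by the reasoning in the proof of Theorem 2. The category argument given there completes the proof. □
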